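# A Short Proof of the Radial Prox-Decomposition Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu proved that, in a Hilbert space of dimension at least two, the proximal map of $f+\kappa$ is the composition of those of $f$ and $\kappa$ for every positively homogeneous $\kappa$ exactly when $f$ is an increasing function of the norm. The original proof of necessity relies on the characterization of the representer theorem and on the proximal average. We prove the full theorem without either. A one-line inequality shows that the Moreau envelope of $f$ is constant on spheres, and $f$ inherits this symmetry from its envelope.

## 1 Introduction

A sum of two regularizers is easy to use in a proximal algorithm if its proximal map can be evaluated one summand at a time. Yu [1] studied when this is possible. The main characterization obtained there [1, Theorem 4] describes the closed convex functions $f$ that can be combined in this way with every positively homogeneous regularizer. They are the functions whose proximal map shrinks each point towards the origin. In dimension at least two, they are also the increasing functions of the norm.

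The difficult step is to pass from shrinkage to radial symmetry. In [1] this takes three stages.

1. For finite-valued $f$, the existence of a subgradient at every point is used to show that $f$ does not decrease under orthogonal perturbations.
2. The characterization of the representer theorem [2, 3] turns this property into radial symmetry. Its proof in [2] establishes monotonicity along rays, constructs a polygonal spiral, and takes closures in the sublevel sets.
3. A general $f$ is reduced to the finite-valued case through its proximal average [4] with a quadratic. The symmetry is then carried back through a chain of conjugates.

The sufficiency direction has been revisited several times [5–7], but we know of no simpler published proof of the converse.

We replace all three stages by one estimate on the Moreau envelope, inequality (6) below. The envelope is finite whatever the domain of $f$, so no case distinction on the domain arises. The implication that [1] imports from [2, 3] comes out as a consequence, for convex $f$.

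Section 2 lists the textbook facts we need. Section 3.1 makes an elementary observation on shrinkage, Section 3.2 contains the key argument, and Section 3.3 states the theorem and completes its proof.

We write $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ and $\mathbb R\mathbf u=\{t\mathbf u:t\in\mathbb R\}$. The function $\iota_C$ equals $0$ on $C$ and $\infty$ elsewhere. "Increasing" is meant in the weak sense, and a function is *radial* if its value depends only on the norm of its argument.

## 2 Preliminary

Let $\mathcal H$ be a real Hilbert space, $\mathsf q=\frac12\|\cdot\|^2$, and $\Gamma_0$ the class of closed convex proper functions $\mathcal H\to\bar{\mathbb R}$. The Moreau envelope of $f\in\Gamma_0$ is the real-valued function

$$\mathsf M_f(\mathbf u)=\min_{\mathbf x}\ \tfrac12\|\mathbf x-\mathbf u\|^2+f(\mathbf x).\tag{1}$$

We use two standard facts [8, 9]. The first is that (1) has a unique minimizer $\mathsf P_f(\mathbf u)$, characterized by

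$$\mathbf p=\mathsf P_f(\mathbf u)\iff \mathbf u-\mathbf p\in\partial f(\mathbf p).\tag{2}$$

Here $\mathbf a\in\partial f(\mathbf p)$ means that $f(\mathbf z)\ge f(\mathbf p)+\langle\mathbf a,\mathbf z-\mathbf p\rangle$ for all $\mathbf z$.

The second is the Fenchel–Moreau theorem: $g^{**}=g$ for $g\in\Gamma_0$, where $g^*(\mathbf u)=\sup_{\mathbf x}\langle\mathbf x,\mathbf u\rangle-g(\mathbf x)$. Expanding the square in (1) gives $(f+\mathsf q)^*=\mathsf q-\mathsf M_f$. Hence $f+\mathsf q=(\mathsf q-\mathsf M_f)^*$, that is,

$$f(\mathbf x)=\sup_{\mathbf u}\ \mathsf M_f(\mathbf u)-\tfrac12\|\mathbf x-\mathbf u\|^2\qquad\text{for all }\mathbf x\in\mathcal H.\tag{3}$$

A function $\kappa\in\Gamma_0$ is positively homogeneous (p.h.) if $\kappa(t\mathbf x)=t\kappa(\mathbf x)$ for all $\mathbf x$ and all $t>0$. Closedness then makes $\kappa(\mathbf 0)$ finite, so $\kappa(\mathbf 0)=0$.

## 3 Main Results

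We organize the proof around the following condition on $f\in\Gamma_0$:

$$\forall\,\mathbf u\in\mathcal H,\quad \mathsf P_f(\mathbf u)\in\mathbb R\mathbf u.\tag{4}$$

### 3.1 Shrinkage

The scalar implicit in (4) automatically lies in the unit interval.

**Proposition 1.** *If $f\in\Gamma_0$ satisfies (4), then $\mathbf 0$ minimizes $f$, and for each $\mathbf u$ there is $\lambda\in[0,1]$ with $\mathsf P_f(\mathbf u)=\lambda\mathbf u$.*

*Proof:* By (4), $\mathsf P_f(\mathbf 0)=\mathbf 0$, so $\mathbf 0$ minimizes $f$ by (2). Let $\mathbf u\ne\mathbf 0$ and $\mathsf P_f(\mathbf u)=\lambda\mathbf u$. Then $(1-\lambda)\mathbf u\in\partial f(\lambda\mathbf u)$, and the subgradient inequality at $\mathbf z=\mathbf 0$ gives

$$\lambda(1-\lambda)\|\mathbf u\|^2\ \ge\ f(\lambda\mathbf u)-f(\mathbf 0)\ \ge\ 0.\tag{5}$$

Thus $\lambda\in[0,1]$. ■

### 3.2 Rotation Invariance

The next result is the heart of the proof.

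**Proposition 2.** *If $\dim(\mathcal H)\ge2$ and $f\in\Gamma_0$ satisfies (4), then $f$ is radial.*

*Proof:* Let $\|\mathbf u\|=\|\mathbf v\|=r$ and $\mathsf P_f(\mathbf u)=\lambda\mathbf u$ with $\lambda\in[0,1]$. The point $\lambda\mathbf u$ is optimal for $\mathsf M_f(\mathbf u)$ and is a candidate for $\mathsf M_f(\mathbf v)$, so

$$\mathsf M_f(\mathbf v)-\mathsf M_f(\mathbf u)\ \le\ \tfrac12\|\lambda\mathbf u-\mathbf v\|^2-\tfrac12\|\lambda\mathbf u-\mathbf u\|^2\ =\ \tfrac\lambda2\|\mathbf u-\mathbf v\|^2\ \le\ \tfrac12\|\mathbf u-\mathbf v\|^2.\tag{6}$$

Since $\dim(\mathcal H)\ge2$, an arc of length at most $\pi r$ joins $\mathbf u$ to $\mathbf v$ on their common sphere. Cut it into $n$ equal pieces and sum (6) over consecutive endpoints:

$$\mathsf M_f(\mathbf v)-\mathsf M_f(\mathbf u)\le\tfrac n2\left(\tfrac{\pi r}{n}\right)^2\longrightarrow0\qquad(n\to\infty).$$

Exchanging $\mathbf u$ and $\mathbf v$, we conclude that $\mathsf M_f$ takes a single value $m(r)$ on the sphere of radius $r$. The distance from $\mathbf x$ to this sphere is $\big|\|\mathbf x\|-r\big|$, so (3) becomes

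$$f(\mathbf x)=\sup_{r\ge0}\ m(r)-\tfrac12(\|\mathbf x\|-r)^2,$$

which depends only on $\|\mathbf x\|$. ■

**Remark 1.** *The ingredients have precedents. By Moreau's formula $\nabla\mathsf M_f(\mathbf u)=\mathbf u-\mathsf P_f(\mathbf u)$ [8], condition (4) says that the gradient of the envelope is normal to spheres, and (6) is a derivative-free form of this statement. The classical fact that such a gradient forces radial symmetry was applied to differentiable regularizers by Argyriou, Micchelli and Pontil [10]. Many small steps with second-order error also drive the spiral in [2], and undoing a regularization by conjugacy occurs in [1]. The simplification comes from running the argument on $\mathsf M_f$, to which the hypothesis applies directly.*

### 3.3 The Characterization

We can now prove Yu's theorem in full.

**Theorem 1** ([1, Theorem 4])**.** *For $f\in\Gamma_0$, consider the following properties:*

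*i). $f=h(\|\cdot\|)$ with $h:\mathbb R_+\to\bar{\mathbb R}$ increasing;*

*ii). $f(\mathbf x+\mathbf y)\ge f(\mathbf y)$ whenever $\mathbf x\perp\mathbf y$;*

*iii). for each $\mathbf u\in\mathcal H$ there is $\lambda\in[0,1]$ with $\mathsf P_f(\mathbf u)=\lambda\mathbf u$;*

*iv). $\mathbf 0\in\operatorname{dom}f$, and $\mathsf P_{f+\kappa}=\mathsf P_f\circ\mathsf P_\kappa$ for every $\kappa\in\Gamma_0$ that is p.h. up to an additive constant.*

*In any dimension, i) $\Rightarrow$ ii) $\Leftrightarrow$ iii) $\Leftrightarrow$ iv). If $\dim(\mathcal H)\ge2$, all four properties are equivalent, and when they hold,*

$$\mathsf P_f(\mathbf u)=\frac{\mathsf P_h(\|\mathbf u\|)}{\|\mathbf u\|}\,\mathbf u,\tag{7}$$

*where $0/0=0$ and $\mathsf P_h(r)$ is the minimizer of $\frac12(t-r)^2+h(t)$ over $t\ge0$.*

**Remark 2.** *The first four implications below are the easy ones, and we follow the ideas of [1] for them, shortened by Proposition 1. In particular, adding two optimality conditions is the device of [1, Theorem 1], a special case of which is credited there to [11]. The dimension assumption is needed: $f(x)=\max\{x,0\}$ on $\mathbb R$ satisfies ii) but not i).*

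*Proof:* By Proposition 1, iii) is equivalent to (4), and it implies that $\mathbf 0$ minimizes $f$.

**i) $\Rightarrow$ ii):** If $\mathbf x\perp\mathbf y$, then $\|\mathbf x+\mathbf y\|^2=\|\mathbf x\|^2+\|\mathbf y\|^2\ge\|\mathbf y\|^2$.

**ii) $\Rightarrow$ iii):** Projecting a point orthogonally onto $\mathbb R\mathbf u$ increases neither its distance to $\mathbf u$ nor, by ii), the value of $f$. The unique minimizer in (1) therefore lies in $\mathbb R\mathbf u$, which is (4).

**iv) $\Rightarrow$ iii):** For $\kappa=\iota_{\mathbb R\mathbf u}$ we get $\mathsf P_f(\mathbf u)=\mathsf P_f(\mathsf P_\kappa(\mathbf u))=\mathsf P_{f+\kappa}(\mathbf u)\in\mathbb R\mathbf u$, which is again (4).

**iii) $\Rightarrow$ iv):** Constants do not affect proximal maps, so let $\kappa$ be p.h. The minimizer $\mathbf 0$ lies in $\operatorname{dom}f$, hence $f+\kappa\in\Gamma_0$. Fix $\mathbf u$, and write $\mathbf p=\mathsf P_\kappa(\mathbf u)$ and $\mathsf P_f(\mathbf p)=\lambda\mathbf p$ with $\lambda\in[0,1]$. By (2),

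$$\mathbf a:=\mathbf u-\mathbf p\in\partial\kappa(\mathbf p),\qquad \mathbf p-\lambda\mathbf p\in\partial f(\lambda\mathbf p).$$

Testing the subgradient inequality for $\mathbf a$ at $\mathbf z=\mathbf 0$ and $\mathbf z=2\mathbf p$ gives $\kappa(\mathbf p)=\langle\mathbf a,\mathbf p\rangle$. Thus $\kappa\ge\langle\mathbf a,\cdot\rangle$ everywhere, with equality at $\lambda\mathbf p$, and so $\mathbf a\in\partial\kappa(\lambda\mathbf p)$. Adding the two subgradient inequalities at $\lambda\mathbf p$ yields $\mathbf u-\lambda\mathbf p\in\partial(f+\kappa)(\lambda\mathbf p)$. By (2), $\mathsf P_{f+\kappa}(\mathbf u)=\lambda\mathbf p=\mathsf P_f(\mathsf P_\kappa(\mathbf u))$.

**iii) $\Rightarrow$ ii) when $\dim(\mathcal H)\le1$:** One of any two orthogonal vectors is zero, so ii) only asserts that $\mathbf 0$ minimizes $f$.

**iii) $\Rightarrow$ i) when $\dim(\mathcal H)\ge2$:** By Proposition 2, $f=h(\|\cdot\|)$, where $h(t)=f(t\mathbf e)$ for any unit vector $\mathbf e$. The function $h$ is convex on $\mathbb R_+$ and is minimized at $0$, so it is increasing.

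Finally, to obtain (7), write $\mathbf u=r\mathbf e$ with $r\ge0$ and $\|\mathbf e\|=1$. By iii), the minimization in (1) can be restricted to $\mathbf x=t\mathbf e$ with $t\ge0$, where the objective equals $\frac12(t-r)^2+h(t)$. Hence $\mathsf P_f(\mathbf u)=\mathsf P_h(r)\,\mathbf e$. ■

## 4 Conclusion

We have proved Yu's characterization for extended-valued functions on an arbitrary real Hilbert space, using only the optimality condition (2) and biconjugation. The symmetry of $f$ has a simple explanation. If the proximal map is a shrinkage, then the increments of the Moreau envelope along a sphere are of second order, and so they vanish.
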